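# ONE PROBE IDENTIFIES THE UPSTREAM REPRESENTATIONS OF A TRANSFORMER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compensated change of hidden coordinates preserves the scores of a linear probe that is transported along with it. We prove a converse for deep Transformers on discrete text. For almost every weight vector of a GPT-2-type architecture, the scores of a single probe on any sufficiently large set of prompts determine the sublayers between the first block and the probe. The only ambiguities in their effective weights are one orthogonal change of residual coordinates and permutations of heads and neurons. The scores also determine the corresponding hidden states on all but a bounded number of those prompts. The probe may read the residual stream, one attention head, or one logit. The probe, the prompts and the competing network may all be chosen after the weights, and no other model output is required to agree. For GPT-2 with prompts of three to eight tokens, 15 prompts per parameter suffice, whichever prompts they are, while one prompt per five parameters does not. As a consequence, the orthogonal model of finite representation calibration describes an observational fibre of the full network exactly.

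## 1 INTRODUCTION

A probe reports one number per input, and an audit evaluates it on finitely many texts. What do these numbers determine about the network that produced them? Anonymous (2027) frames such questions through observational fibres, the sets of objects that share an observation. That paper classifies the fibres of a norm-and-inner-product protocol on a linear space. It also shows on GPT-2 that known reparameterizations change fixed probes and preserve covariantly transported ones. It leaves open whether these reparameterizations account for any fibre of an actual Transformer. Moreover, its positive-ray criteria need an open set of hidden states, whereas a language model with a finite context reaches only finitely many.

We show that one scalar per prompt is enough, and that the prompts need not be designed or sampled in any particular way. Suppose a second network carries a probe that reproduces the observed scores on more than an explicit number of distinct prompts. Then its sublayers after the first block and upstream of the probe are a rotated copy of the original ones. The theorem covers softmax attention, LayerNorm, GELU, biases, residual connections and learned embeddings together, at every depth and at the dimensions of GPT-2. We then determine exactly what finitely many calibration states add to this observation.

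**Relation to prior theory.** Roeder et al. (2021), Marconato et al. (2025) and Lee & Kondor (2026) identify the last representation up to linear maps from complete outputs. The closest result on internal layers is that of Konda (2026), who identifies LLaMA-style decoders from their complete output on all soft tokens, that is, on continuous inputs. That theorem has explicit genericity conditions and includes the first block. It does not cover discrete tokens, LayerNorm, GELU or biases. Sarangi et al. (2026) treat attention stacks without MLPs or normalization, using finitely many generic continuous inputs. Chen et al. (2026) recover decoders numerically from designed token queries and complete logit vectors, and arXiv:2612.48674 studies extraction of GPT-2-style models from token queries. Our observation is weaker in three respects: it is one scalar, it may be internal, and the discrete prompts are arbitrary.

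Reading a network from its complex singularities goes back to Fefferman (1994). Konda (2026) also treats exponential gates as coordinates on a torus, with the input as the variable. We use the weights as the variable and apply the theorem of Ax (1971), in the manner of the predimension counts of Zilber (2005).

The appendices contain all proofs.

## 2 PROBE-SCORE OBSERVATIONS

Consider a causal pre-LayerNorm decoder with $L\ge2$ blocks, residual width $d$, $H\ge2$ heads of width $d_h=d/H$, MLP width $m\ge d$, and $V\ge2$ tokens. Token and position embeddings are learned, and the unembedding may be tied or untied. Let $\theta\in\mathbb R^P$ collect the stored parameters. The activation is $\sigma(z)=z/(1+e^{-q(z)})$, where $q$ is an odd, strictly increasing polynomial. This includes SiLU and the GELU used by GPT-2, for which $q(z)=2\sqrt{2/\pi}\,(z+0.044715z^3)$.

Fix $T\ge3$, no larger than the context window. A prompt is a nonempty token sequence of length at most $T$. We write $y\preceq x$ if the prompt $y$ is a prefix of $x$, and $y\prec x$ if it is a proper prefix.

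Number the sublayers by levels $k=1,\dots,2L$. Let $\tilde h_k(x)$ be the last-token residual state after level $k$. LayerNorm discards its mean, so later layers read only its projection $h_k(x)$ onto $\mathbf 1^\perp\simeq\mathbb R^r$, where $r=d-1$. With $\varepsilon>0$ equal to $d$ times the LayerNorm constant, put
$$\rho(\xi)=\sqrt{\|\xi\|^2+\varepsilon},\qquad N(\xi)=\xi/\rho(\xi),\qquad \nu_k(x)=N(h_k(x)).$$

**Definition 1** (Effective parameters). *Absorb the LayerNorm gains and biases into the maps that follow them. Then $h_0(x)=e_{x_{|x|}}+p_{|x|}$ is a sum of centered embeddings, and*
$$h_k(x)=h_{k-1}(x)+c+\begin{cases}\displaystyle\sum_{a=1}^H\sum_{y\preceq x}\alpha_a(x,y)\,M_a\nu_{k-1}(y),&k\text{ odd},\\[2mm] \displaystyle\sum_{j=1}^m\sigma(z_j(x))\,v_j,&k\text{ even}.\end{cases}\tag{1}$$
*Here $z_j(x)=\langle u_j,\nu_{k-1}(x)\rangle+b_j$, and $\alpha_a(x,\cdot)$ is the softmax of $\langle Q_a\nu_{k-1}(x)+g_a,\nu_{k-1}(y)\rangle$ over $y\preceq x$. The effective parameters of a level are $c$ together with the triples $(Q_a,g_a,M_a)$ or $(u_j,b_j,v_j)$. We suppress their dependence on $k$.*

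The only constraints are that $[Q_a\ g_a]$ and $M_a$ have rank at most $d_h$. The familiar query–key and value–output symmetries leave the effective parameters unchanged. *Rotation* by $R\in O(r)$ conjugates $Q_a$ and $M_a$, multiplies the embeddings and $c,g_a,u_j,v_j$ by $R$, and fixes $b_j$. It replaces every $h_k(x)$ by $Rh_k(x)$.

**Definition 2** (Probes). *Fix a block $2\le\ell\le L$. A probe has a vector $w$, an intercept $t$, and one of the following scores.*

- *(R) Residual probe: $\langle w,\tilde h_{2\ell}(x)\rangle+t$, with $w\in\mathbb R^d$.*
- *(N) Normalized probe: $\langle w,\nu_{2\ell}(x)\rangle+t$, with $w\in\mathbb R^r$.*
- *(A) Head probe: $\sum_{y\preceq x}\alpha_a(x,y)\langle w,\nu_{2\ell}(y)\rangle+t$, with $w\in\mathbb R^r$ and $a$ a head of block $\ell+1\le L$.*

*A probe of type (N) or (A) is nondegenerate if $w\ne0$. A probe of type (R) is nondegenerate if $w$ is orthogonal to none of the $m$ uncentered MLP output vectors of block $\ell$. Put $k_*=2\ell-1$ for type (R) and $k_*=2\ell$ otherwise.*

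A linear probe on a head's context vector, taken before the output projection, has type (A). A single logit, or the log-odds of two tokens, has type (N) with $\ell=L$.

**Definition 3** (Competitor). *A competitor is any $\theta'\in\mathbb R^P$ together with any probe of the same type and the same $\ell$. Neither has to be generic or nondegenerate. Primes denote its quantities.*

## 3 IDENTIFIABILITY FROM A SINGLE PROBE

Put $\bar P=P+2d+2$ and
$$n_1=\bar P+\frac{\bar P\,Tm+HV^2\binom T2}{m-r+1},\qquad n_0=n_1+rV.\tag{2}$$

**Theorem 1** (One probe identifies its upstream network). *There is a Lebesgue-null set of parameters outside which every $\theta$ has the following property. Take any nondegenerate probe, any competitor, and any set $X$ of more than $n_0$ prompts of length at least three. If the two scores agree on $X$, then there is $R\in O(r)$ such that:*

*(i) at every level $3\le k\le k_*$, the effective parameters of $\theta'$ are those of $\theta$ rotated by $R$, up to a permutation of heads or neurons;*

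*(ii) for all but at most $n_1$ prompts $x\in X$,*
$$h'_k(x)=Rh_k(x)\quad\text{for every }2\le k\le k_*;$$

*(iii) for types (N) and (A), the competing probe is the covariant transport $w'=Rw$.*

The null set does not depend on the probe or on $X$. The theorem therefore applies to probes fitted to $\theta$ and to adversarially selected prompts.

The proof regards a hypothetical competitor as a function of $\theta$. Its parameters and the two probes can create at most $\bar P$ unexpected algebraic relations among the exponentials computed by the two networks. Some prompt is involved in none of them. At that prompt, equality of scores is a formal identity in the exponentials, and this identity can be followed down the network one sublayer at a time.

**Proposition 1** (A linear number of prompts is necessary). *Fix a normalized probe and a set of fewer than $(\ell-1)mr$ prompts. For almost every $\theta$, some competitor reproduces these scores and violates Theorem 1(i).*

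**Example 1** (GPT-2). Here $P=124{,}439{,}808$, $d=768$, $H=12$, $m=3072$ and $V=50257$. For $T=8$, Equation 2 gives $n_0<15P$. Thus the log-odds of two fixed tokens on any $15P$ prompts of three to eight tokens determine blocks 2 through 12. The bound in Proposition 1 exceeds $P/5$.

For $T=40$ we have $n_0<2\times10^{10}<2^{40}$, so prompts written with only two tokens also determine these blocks. On such prompts the first attention sublayer sees at most 80 vectors in $\mathbb R^{767}$, and its query maps are not determined. Hence no theorem for arbitrary $X$ can extend (i) to the whole first block.

**Remark 1** (Scope). Theorem 1 concerns exact real-valued scores. It supplies no recovery algorithm or noise bound. Finitely many nonzero sign labels cannot replace the scores, since they are locally constant in the weights. The null set is not explicit: the theorem applies almost surely to a checkpoint with arbitrarily small Gaussian noise added, but it does not certify a particular stored checkpoint.

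## 4 EXACT FIBRES UNDER FINITE CALIBRATION

When enough continuations of a prompt are observed, that prompt cannot be exceptional. Let $\kappa<T$ be a positive integer with $V^{\kappa-1}>n_0$, and call a prompt *short* if its length is at most $T-\kappa$. For GPT-2 with $T=1024$ we can take $\kappa=4$, so every prompt of at most 1020 tokens is short.

**Theorem 2** (Exact representation fibres). *For almost every $\theta$ and every nondegenerate probe, let $\mathfrak F$ be the set of competitors that reproduce its scores on all prompts of length $T$. Restrict all representations and calibration prompts to short prompts.*

*(i) The families $(h'_k)_{2\le k\le k_*}$ realized in $\mathfrak F$ are exactly the families $(Rh_k)_{2\le k\le k_*}$ with $R\in O(r)$.*

*(ii) Require also that $h'_k(y_i)=h_k(y_i)$ at one such level, for distinct calibration prompts $y_1,\dots,y_n$. Let $\Pi$ project orthogonally onto the span of these states. Then $R$ ranges over exactly the orthogonal maps that fix this span pointwise. For any fixed $f\in\mathbb R^r$, the extreme values of $\langle f,h'_k(y)\rangle$ are*
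$$\langle f,\Pi h_k(y)\rangle\pm\|(I-\Pi)f\|\,\|(I-\Pi)h_k(y)\|.\tag{3}$$
*Any $r$ distinct calibration prompts force $R=I$.*

*(iii) For a head in blocks $2,\dots,\ell$, the contexts of the corresponding competing head range over exactly the invertible affine images of its contexts. Fixing the contexts of any $d_h+1$ distinct prompts determines all the others. If at most $d_h$ are fixed, a fixed nonzero linear probe on the context can take either sign at any further prompt.*

Equation 3 is the fibrewise formula of Anonymous (2027, Theorem 4), obtained there for a protocol that observes norms and inner products of a single state. Part (ii) shows that it remains exact when every weight of the Transformer may change. Part (iii) shows that a GPT-2 head needs 65 calibration contexts. The extra one beyond its dimension accounts for the value bias.

## 5 CONCLUSION

For almost every GPT-2-type network, the scores of one probe on any large enough set of prompts determine the upstream computation after the first block, up to the known symmetries. For normalized and head probes, covariant transport is the only way to preserve those scores. The ambiguity left for other fixed probes is an explicit group, which finitely many calibration states remove. Quantitative stability and a checkable genericity condition remain open.

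## A TRANSCENDENCE OF GATES

Let $\Omega\subset\mathbb R^P$ be an open ball, and let $K$ be the fraction field of the real-analytic functions of $\theta\in\Omega$. All subfields below contain $\mathbb R$. A sum of squares in $K$ vanishes only if every term does.

A vector is *generic* over a subfield if its coordinates are algebraically independent over that subfield. Since $\rho(\xi)^2=\varepsilon/(1-\|N(\xi)\|^2)$, the vector $\xi$ is generic exactly when $N(\xi)$ is.

The *exponents* of level $k$ at $x$ are
$$\zeta_j=q(z_j(x))\quad(k\text{ even}),\qquad \zeta_{a,y}=\langle Q_a\nu_{k-1}(x)+g_a,\ \nu_{k-1}(y)-\nu_{k-1}(x)\rangle\quad(k\text{ odd},\ y\prec x).$$
Their exponentials are the *gates*. We write $s_j=e^{\zeta_j}/(1+e^{\zeta_j})$, so that $\sigma(z_j)=z_js_j$. A level-$k$ state at $x$ is algebraic over the parameters and the gates of levels at most $k$ at the prefixes of $x$. For an attention level, put $S=\sum_aM_a$.

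The states and gates of the original network are analytic on all of $\mathbb R^P$. An identity among them that holds on $\Omega$ can therefore be tested at any choice of effective parameters. We call this *specialization*. The choice $S=I$ is available because $Hd_h\ge r$.

We use the following case of Ax (1971, Theorem 3). *If analytic functions $\zeta_1,\dots,\zeta_b$ on $\Omega$ are $\mathbb Q$-linearly independent modulo $\mathbb R$, then $\mathbb R(\zeta,e^\zeta)$ has transcendence degree at least $b+\operatorname{rank}(\partial\zeta_i/\partial\theta_j)$ over $\mathbb R$.*

**Lemma 1** (Few defects). *Let $\omega$ be a tuple of $p$ analytic functions on $\Omega$. Let $\zeta_1,\zeta_2,\dots$ be a finite list of analytic functions, with each $\zeta_i$ algebraic over $B_i=\mathbb R(\theta,\omega,e^{\zeta_1},\dots,e^{\zeta_{i-1}})$. Call $i$ new if $\zeta_i\notin\mathbb R+\sum_{j<i}\mathbb Q\zeta_j$. Call it a defect if it is new and $e^{\zeta_i}$ is algebraic over $B_i$. There are at most $p$ defects.*

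*Proof.* Suppose there are $b$ new indices and $\delta$ defects. If $i$ is not new, then $e^{\zeta_i}$ is algebraic over $B_i$. Hence $\mathbb R(\theta,\omega,\zeta,e^\zeta)$ has transcendence degree at most $P+p+b-\delta$.

Let $b'$ be the Jacobian rank of the new $\zeta_i$. By Ax's theorem, they and their exponentials generate a field of transcendence degree at least $b+b'$. Complete a basis of their differentials by the differentials of $P-b'$ coordinates of $\theta$. The derivations dual to these coordinates annihilate that field, so the coordinates are algebraically independent over it. Thus $P+b\le P+p+b-\delta$. □

The next lemma strengthens, for this architecture, the almost-sure injectivity of Nikolaou et al. (2025).

**Lemma 2** (Distinct prompts are independent).

*(i) The level-2 exponents of $\theta$, over all neurons and all prompts, are $\mathbb Q$-linearly independent modulo $\mathbb R$ and its level-1 exponents.*

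*(ii) For each $k\ge2$, the coordinates of the vectors $\nu_k(x)$, over all prompts $x$, are algebraically independent over $\mathbb R$.*

*Proof.* (i) Take a relation with coefficients $\lambda_{x,j}$. Differentiate in $u_j$ at $u_j=0$, with $b_j$ chosen so that $q'(b_j)\neq0$. This gives $\sum_x\lambda_{x,j}\nu_1(x)=0$. Specialize level 1 to uniform attention with $S=I$. Then $h_1(x)=c+A_x$, where
$$A_x=e_{x_{|x|}}+p_{|x|}+|x|^{-1}\sum_{i\le|x|}N(e_{x_i}+p_i).$$
These are distinct functions of the embeddings. Indeed, the unbounded part determines the length and the last token, and the derivative in $p_i$ then determines $x_i$.

Fix embeddings and a unit vector $\eta$ for which the numbers $a_x=\langle\eta,A_x\rangle$ are distinct. For $c=t\eta$,
$$\langle\eta,\nu_1(x)\rangle=\frac{t+a_x}{\sqrt{(t+a_x)^2+\beta_x^2}},\qquad\beta_x>0.$$
Continue the relation vertically from $t=-a_x$ toward $t=-a_x+i\beta_x$. The function belonging to $x$ is unbounded, and all the others stay bounded. Hence $\lambda_{x,j}=0$.

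(ii) By (i) and Lemma 1 with $p=0$, the level-2 gates are algebraically independent over the field generated by $\theta$ and the level-1 gates. Each $h_2(x)$ is affine in its own variables $s_j$, with coefficients algebraic over that field. Its linear part $(z_jv_j)_j$ has rank $r$. This proves the case $k=2$. For larger $k$, specialize levels $3,\dots,k$ to zero. □

## B GATED SUMS

Let $F\subset K$ be a subfield and $E=F(\tau)\subset K$, where the tuple $\tau$ is algebraically independent over $F$. A *monomial* is a Laurent monomial in $\tau$ with a nonzero coefficient in $F$. A *gated sum* with $J$ units of $n$ terms is a scalar or vector
$$h=A_0+\sum_{a=1}^J\sum_{i=1}^n\alpha_{a,i}A_{a,i},\qquad\alpha_{a,i}=\frac{\mu_{a,i}}{D_a},\qquad D_a=\sum_i\mu_{a,i}\ne0.$$
Here the $\mu_{a,i}$ are monomials, and the coefficients $A_0,A_{a,i}$ have entries in $F$. A neuron is a unit with two terms and coefficients $0$ and $z_jv_j$. A head at $x$ is a unit with $|x|$ terms.

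The sum is *free* if $J\ge1$, no unit has all its coefficients equal, and the $J(n-1)$ ratios $\mu_{a,i}/\mu_{a,1}$, $i\ge2$, have linearly independent multidegrees. The weights $\alpha_{a,i}$, $i\ge2$, are then algebraically independent over $F$.

**Lemma 3** (The norm determines the gates). *Let $h$ be free.*

*(i) $\rho(h)\notin E$.*

*(ii) Let $h'$ be a gated sum with $J$ units of $n'\le n$ terms. Suppose either that $h'=h$, or that $J\ge2$ and $\rho(h')/\rho(h)\in E$. Then $n'=n$, and $\alpha'_{a,i}=\alpha_{a,i}$ after relabeling the units and terms of $h'$. Moreover, $\rho(h')^2=C\rho(h)^2$ for some $C\in F^\times$.*

*Proof.* Consider the Laurent polynomial $G=\rho(h)^2\prod_aD_a^2$. It is homogeneous of degree two in the monomials of each unit. The coefficient of $\prod_a\mu_{a,i_a}^2$ is $\|A_0+\sum_aA_{a,i_a}\|^2+\varepsilon\ne0$. Its Newton polytope is therefore $\sum_a2\Delta_a$, where $\Delta_a$ is the simplex spanned by the multidegrees of unit $a$. This is a product of simplices of dimension $J(n-1)$.

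We claim that $G$ is squarefree. The ratios define a smooth surjection of algebraic tori, and pullback by such a map preserves squarefreeness. We may thus use the ratios as coordinates. Away from $\prod_aD_a=0$, the weights are also coordinates, and $\rho(h)^2$ is a quadratic polynomial in them. A repeated factor would be affine and defined over $F$. It would have a zero over $F$, which is impossible because $\|A\|^2+\varepsilon\ne0$. Finally,
$$G\equiv\Big\|\sum_i\mu_{a,i}A_{a,i}\Big\|^2\prod_{b\ne a}D_b^2\pmod{D_a}.$$
The first factor does not vanish identically on the hyperplane $D_a=0$, since some $\|A_{a,i}-A_{a,i'}\|^2$ is nonzero. This proves the claim. As $G$ is not a unit, (i) follows.

For (ii), absorb into $A'_0$ every unit of $h'$ whose coefficients are all equal, and form $G'$ from the remaining units. The product $GG'$ is a square, so $G$ divides $G'$. The Newton polytope of $G'$ thus has dimension at least $J(n-1)$, and it lies in $\sum_a2\Delta'_a$. This forces $n'=n$, no absorbed units, and freeness of $h'$. Hence $G'$ is also squarefree, and it is a monomial times $G$.

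At a vertex of a product of simplices, two edges belong to the same factor exactly when they span a triangular face. The polytope therefore determines its factors up to order and translation. Relabel $h'$, and multiply the monomials within each of its units by a common monomial. We may then assume that $\mu'_{a,i}=c_{a,i}\mu_{a,i}$ and $G'=C_0G$, with $c_{a,i},C_0\in F^\times$. Put $\lambda_a=D_a/D'_a=\sum_i\alpha'_{a,i}/c_{a,i}$. Then
$$\rho(h')^2=C_0\,\rho(h)^2\prod_a\lambda_a^2,\qquad\alpha_{a,i}=\frac{\alpha'_{a,i}}{c_{a,i}\lambda_a}.\tag{4}$$
Let $I$ be the set of units for which the affine function $\lambda_a$ of $\alpha'$ is nonconstant. If $h'=h$, Equation 4 gives $I=\varnothing$.

Otherwise, restrict Equation 4 to a general affine line over $F$ in the variables $\alpha'$, and compare pole orders at infinity. For $a\in I$ the weights $\alpha_{a,i}$ have finite limits in $F$. For $a\notin I$ they equal $\alpha'_{a,i}$. Thus $\rho(h)^2$ has a double pole if $|I|<J$, and a finite nonzero limit if $|I|=J$. The right side has pole order $2|I|+2$ or $2J$, respectively. The left side has order at most two, and $J\ge2$, so again $I=\varnothing$.

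Each $c_{a,i}$ is therefore independent of $i$, and both conclusions follow. □

We also need a standard fact from Kummer theory, valid for any subfield $E\subset K$. Nonzero square roots of elements of $E$ that are pairwise nonproportional over $E$ are linearly independent over $E$. Call a scalar or vector *pure* over $E$ if it equals $\varrho A$, where $\varrho^2\in E$ and $A$ has entries in $E$. The fact implies the following rule.

**Purity rule.** *Let $A$ and $B\neq0$ have entries in $E$, with $\varrho^2\in E$ and $\varrho\notin E$. If $A+\varrho B$ is pure, then $A=0$.*

## C A PROMPT WITH FREE GATES

**Lemma 4.** *Let $\omega$ be a tuple of at most $\bar P$ analytic functions on $\Omega$ that includes the parameters $\theta'$ of a second network. Let $Y$ be a set of more than $n_1$ prompts of length at least three. There are $x\in Y$ and, for $2\le k\le2L$, purely transcendental extensions $F_k\subset E_k=F_k(\tau_k)$ inside $K$ with the following properties.*

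*(i) $F_k$ contains $F_0=\mathbb R(\theta,\omega)$. It contains the states $\tilde h,h,\nu$ of both networks below level $k$ at all prefixes of $x$, and also $\nu_k(y)$ for $y\prec x$.*

*(ii) The level-$k$ gates of both networks at all prefixes of $x$ are monomials. Thus Equation 1 expresses $h_k(x)$ and every $h'_k(y)$, $y\preceq x$, as gated sums over $F_k$.*

*(iii) For $k\ge3$, the gated sum $h_k(x)$ is free.*

*(iv) The vector $h_k(x)$ is generic over $F_k$ for even $k$, and over $F_{k-1}$ for odd $k$.*

*(v) $\rho(h_k(x))\notin E_k$.*

*Proof.* **Selecting candidates.** Order all prompts so that shorter ones come first. In this step, work modulo $\mathbb R$ and the $\mathbb Q$-span of the level-1 exponents of $\theta$. Let $\mathcal E_x$ be the $\mathbb Q$-span of its level-2 exponents at $x$. By Lemma 2, these spaces have dimension $m$ and their sum is direct. Write $\mathcal E_{<x}$ and $\mathcal E_{\le x}$ for the partial sums.

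Let $W$ initially be the span of all level-1 exponents of $\theta'$. Each depends only on a head, two positions and two tokens, so $\dim W\le HV^2\binom T2$. Scan $Y$ in order. Select $x$ if $\mathcal E_x$ has dimension at least $r$ modulo $W+\mathcal E_{<x}$. After each selection, add to $W$ the at most $Tm$ level-2 exponents of $\theta'$ at the prefixes of $x$.

Suppose that at most $\bar P$ prompts are selected, and let $W$ be the final space. For each rejected $x$,
$$\dim(W\cap\mathcal E_{\le x})-\dim(W\cap\mathcal E_{<x})=\dim\big(\mathcal E_x\cap(W+\mathcal E_{<x})\big)\ge m-r+1.$$
Summing gives $|Y|\le\bar P+\dim W/(m-r+1)\le n_1$, a contradiction. We therefore obtain selected prompts $x^1,\dots,x^{\bar P+1}$.

**Choosing the prompt and the fields.** List all level-1 exponents of both networks. Then run through stages $(k,i)$ in lexicographic order, with $2\le k\le2L$ and $1\le i\le\bar P+1$. Stage $(k,i)$ appends three groups of level-$k$ exponents:

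1. those of $\theta$ at the proper prefixes of $x^i$;
2. those of $\theta$ at $x^i$;
3. those of $\theta'$ at all prefixes of $x^i$.

Lemma 1 applies to this list. For some $i$, no stage $(k,i)$ contains a defect. Put $x=x^i$.

Consider the exponents that precede the second group of stage $(k,i)$. Let $U_k$ be the sum of $\mathbb R$ and their $\mathbb Q$-span. Let $F_k$ be the algebraic closure within $K$ of the field generated over $F_0$ by their gates. Property (i) follows. Each exponent generating $U_{k+1}$ is algebraic over the gates used to define $F_k$, so
$$U_{k+1}\subset F_k.\tag{5}$$

The last two groups of stage $(k,i)$ generate a free abelian subgroup of $K/U_k$. Lift a basis to integer combinations of these exponents, and let $\tau_k$ be the tuple of their exponentials. Since the stage has no defect, $\tau_k$ is algebraically independent over $F_k$. This gives (ii).

Every $\mathbb Q$-linear functional $\phi:K/U_k\to\mathbb Q$ defines an $F_k$-derivation $D_\phi$ of $E_k$ with $D_\phi e^\zeta=\phi(\zeta)e^\zeta$ for the exponents of the stage. It extends to algebraic extensions of $E_k$.

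**Properties (iii) and (iv).** No unit of $h_k(x)$ has all its coefficients equal, by specialization and Lemma 2(ii). So (iii) amounts to linear independence modulo $U_k$ of the level-$k$ exponents of $\theta$ at $x$. We proceed upward. Let $k$ be even, and suppose those exponents have rank at least $r$ modulo $U_k$. The selection rule ensures this for $k=2$.

Choose $r$ independent exponents and dual functionals $\phi_1,\dots,\phi_r$. Then
$$D_{\phi_i}h_k(x)=\sum_j\phi_i(\zeta_j)\,z_js_j(1-s_j)\,v_j.$$
The determinant of these vectors is nonzero: specialize the $r$ chosen $v_j$ to a basis and the others to zero. By the Jacobian criterion, $h_k(x)$ is generic over $F_k$.

If $k<2L$, suppose next that $\sum_{a,y}\lambda_{a,y}\zeta_{a,y}\in U_{k+1}$ for rational $\lambda_{a,y}$. By Equation 5 and genericity, this polynomial in $\nu_k(x)$ is constant. Its coefficients involve only the original network, so we may specialize all heads but one to zero. The quadratic part gives $\sum_y\lambda_{a,y}=0$. The linear part then gives $\sum_y\lambda_{a,y}\nu_k(y)=0$, and Lemma 2(ii) gives $\lambda=0$. This proves (iii) at level $k+1$.

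Consequently, a polynomial over $F_k$ that vanishes at $h_{k+1}(x)$ vanishes identically in the attention weights. Put all weight on the one-token prefix $y_1$. The polynomial then vanishes at $h_k(x)+c+S\nu_k(y_1)$, which is generic over $F_k$. This proves (iv) at level $k+1$.

Finally, suppose that $\sum_j\lambda_jq(z_j)\in U_{k+2}\subset F_{k+1}$ at level $k+2$. Let $D$ be a derivation of level $k+1$ dual to one exponent $\zeta_{a,y}$ of $\theta$ at $x$. Then
$$Dh_{k+1}(x)=\alpha_a(x,y)M_a\Big(\nu_k(y)-\sum_{y'\preceq x}\alpha_a(x,y')\nu_k(y')\Big).$$
This is nonzero, as uniform attention and Lemma 2(ii) show. The derivative of $N$ is invertible, so $D\nu_{k+1}(x)$ is a nonzero function of the parameters below level $k+2$. Applying $D$ to the relation gives
$$\sum_j\lambda_jq'(z_j)\langle u_j,D\nu_{k+1}(x)\rangle=0.$$
Specializing all but one $u_j$ to zero gives $\lambda=0$. This proves (iii) at level $k+2$ and continues the induction.

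**Property (v).** For $k\ge3$, use Lemma 3(i). For $k=2$, substitute $\tau_{2,i}\mapsto t^{a_i}\tau_{2,i}$, where $t$ is an indeterminate and the $a_i$ are integers. Each gate $\gamma_j=e^{\zeta_j}$ becomes $\gamma_jt^{o_j}$ for an integer $o_j$. Choose the $a_i$ so that some $o_j$ is nonzero. If $\rho(h_2(x))\in E_2$, then the Laurent polynomial
$$\Big(\Big\|h_1(x)+c+\sum_j\frac{\gamma_jt^{o_j}}{1+\gamma_jt^{o_j}}z_jv_j\Big\|^2+\varepsilon\Big)\prod_j(1+\gamma_jt^{o_j})^2$$
is a square over $K$.

Among complex Laurent polynomials of bounded degree, the squares form a Zariski-closed set, because squaring is a morphism of projective spaces. The displayed polynomial is therefore a square for every $\theta\in\mathbb R^P$. Keep one neuron with $o_j\ne0$ and $z_jv_j\ne0$, and set the other output vectors to zero. The first factor becomes a positive quadratic in $\gamma_jt^{o_j}/(1+\gamma_jt^{o_j})$. Its two simple nonreal roots give simple zeros in $t\neq0$. Since the second factor is a square, this is a contradiction. □

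## D PROOF OF THEOREM 1

### D.1 Matched prompts

Let $x^-$ be $x$ without its last token, and put $\bar\nu_k(y)=|y|^{-1}\sum_{y'\preceq y}\nu_k(y')$. Given the two networks and their probes, call $x$ *matched* if there is $R\in O(r)$ for which the following conditions hold, after rotating the competitor by $R^{-1}$ and permuting its heads and neurons.

- (M1) At level $2\ell$, $(u'_j,b'_j)=\pm(u_j,b_j)$ for every $j$.
- (M2) $h'_k(x)=h_k(x)$ for $2\le k\le k_*$.
- (M3) At levels $3,\dots,k_*$, all effective parameters other than $Q_a,g_a$ agree. For types (N) and (A), also $w'=w$.
- (M4) For every head at an odd level $3\le k\le k_*$, the lists $(M_a\nu'_{k-1}(y))_{y\prec x}$ and $(M_a\nu_{k-1}(y))_{y\prec x}$ agree up to order, and
$$(Q'_a-Q_a)^\top\bar\nu_{k-1}(x^-)=g'_a-g_a.\tag{6}$$

**Proposition 2.** *For almost every $\theta$, every nondegenerate probe and every competitor, at most $n_1$ prompts of length at least three have equal scores without being matched.*

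Suppose this fails. There are finitely many probe types, locations and sets of prompts. We can therefore fix them, including a set $Y$ of more than $n_1$ prompts, so that the following holds for a non-null set of $\theta$: for some $\omega=(\theta',w,t,w',t')$, the probe is nondegenerate, the scores agree on $Y$, and no prompt of $Y$ is matched.

This condition is definable in the real exponential field. That structure is o-minimal (Wilkie, 1996), has definable choice (van den Dries, 1998, Chapter 6), and has analytic cell decomposition (van den Dries & Miller, 1994). Thus a non-null definable set contains a ball, and on a smaller ball $\Omega$ we can choose $\omega$ analytically in $\theta$.

Take $x$ and the fields from Lemma 4. We will prove (M1)–(M4) at $x$ as identities in $K$, with $R$ defined over $F_0$. Evaluating at a point of $\Omega$ where $R$ has no pole then contradicts the choice of $Y$. Rotating the competitor by such an $R$ changes none of its gates and preserves the field memberships of its centered states.

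### D.2 Descent through the sublayers

**Lemma 5.** *Let $x'\preceq x$, and let $k$ be even.*

*(a) If $k\ge4$ and $\rho(h'_k(x'))/\rho(h_k(x))\in E_k$, then $h'_k(x')=Rh_k(x)$ for an orthogonal matrix $R$ over $F_0$.*

*(b) If $k\ge4$ and $h'_k(x')=h_k(x)$, then $h'_{k-1}(x')=h_{k-1}(x)$, and the level-$k$ parameters agree up to permutation.*

*(c) If $2\le k<2L$ and $h'_{k+1}(x')=h_{k+1}(x)$, then $x'=x$ and $h'_k(x)=h_k(x)$. After permuting heads, $c'=c$, $M'_a=M_a$ and (M4) hold at level $k+1$.*

*Proof.* (a) Write $h=h_k(x)$ and $h'=h'_k(x')$. By Lemma 3, after permuting neurons, $s'_j$ equals $s_j$ or $1-s_j$. Since $q$ is odd and injective, $z'_j$ equals $z_j$ or $-z_j$, respectively. Using $\sigma(-z)=\sigma(z)-z$, we can write
$$h=A+\sum_js_jz_jv_j,\qquad h'=A'+\sum_js_jz_jv'_j,\qquad A,A'\in F_k^r.$$
Lemma 3 also gives $\|h'\|^2+\varepsilon=C(\|h\|^2+\varepsilon)$. Its quadratic terms in the $s_j$ give $\langle v'_i,v'_j\rangle=C\langle v_i,v_j\rangle$. The $v_j$ span, so $v'_j=Rv_j$ for a matrix $R$ over $F_0$ with $R^\top R=CI$. Hence $h'=Rh+e$ with $e\in F_k^r$, and
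$$2\langle R^\top e,h\rangle+\|e\|^2+\varepsilon=C\varepsilon.$$
Genericity of $h$ gives $e=0$ and $C=1$.

(b) As in (a), $z'_j=\pm z_j$, and now comparison of coefficients gives $v'_j=v_j$. Let $I$ be the set of neurons with a minus sign. Write $h,\nu$ and $h',\nu'$ for the level-$(k-1)$ states at $x$ and $x'$. The constant terms give
$$h'=h+e+\Lambda\nu,\qquad e=c-c'+\sum_{j\in I}b_jv_j,\qquad\Lambda=\sum_{j\in I}v_ju_j^\top.$$
Since the $u_j$ span, the equations $z'_j=\pm z_j$ express $\nu$ as an affine function of $\nu'$ over $F_0$. This function is invertible because $\nu$ is generic over $F_0$. Thus
$$\nu'=A\nu+b,\qquad A\in\mathrm{GL}_r(F_0),\quad b\in F_0^r.\tag{7}$$
It follows that $h'=\rho(h')\nu'$ is pure over $F_0(\nu)$. On the other hand, $h=\rho(h)\nu$, and $\rho(h)^2=\varepsilon/(1-\|\nu\|^2)$ is not a square in that field. The purity rule gives $e+\Lambda\nu=0$. Hence $h'=h$, $e=0$ and $\Lambda=0$.

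By specialization, $\Lambda=0$ forces $I=\varnothing$, so $c'=c$. Finally, $z'_j=z_j$ and genericity of $\nu$ give $(u'_j,b'_j)=(u_j,b_j)$.

(c) Lemma 3 at level $k+1$ gives $|x'|=|x|$, so $x'=x$. After permuting heads, it also gives permutations $\pi_a$ of the prefixes such that $\alpha'_a(x,\pi_ay)=\alpha_a(x,y)$. Comparing coefficients of the weights, we find vectors $\delta_a$ with
$$M'_a\nu'_k(\pi_ay)=M_a\nu_k(y)+\delta_a\quad(y\preceq x),\qquad h'_k(x)+c'+\sum_a\delta_a=h_k(x)+c.\tag{8}$$
Every vector $M_a\nu_k(y)+\delta_a$ is therefore pure over $E_k$. The prompt $x$ has at least two proper prefixes, and their vectors $M_a\nu_k(y)$ are distinct elements of $F_k^r$. The purity rule forces $\delta_a\in E_k^r$. Applying the rule at $y=x$, with Lemma 4(v), gives $\delta_a=0$.

Put $h=h_k(x)$ and $e=c-c'$. Then $h'_k(x)=h+e$, and
$$M'_aN(h+e)=M_a\nu_k(\pi_a^{-1}x)\neq0.$$
Since $N(h+e)$ is generic over $F_k$, the left side is not in $F_k^r$. Hence $\pi_ax=x$. The same equation now shows that $(\|h+e\|^2+\varepsilon)(\|h\|^2+\varepsilon)$ is a square in $F_k(h)$. Both factors are squarefree polynomials in $h$ with the same quadratic part, so they are equal. Thus $e=0$, and genericity gives $M'_a=M_a$.

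Equation 8 gives the equality of lists in (M4). Sum it over heads and proper prefixes. As $S$ is invertible over $K$, we obtain $\bar\nu'_k(x^-)=\bar\nu_k(x^-)$. Equality of the weights gives $\zeta'_{a,\pi_ay}=\zeta_{a,y}$ for $y\prec x$. Averaging over $y$ yields
$$\big\langle(Q'_a-Q_a)\nu_k(x)+g'_a-g_a,\ \bar\nu_k(x^-)-\nu_k(x)\big\rangle=0.$$
The vector $\nu_k(x)$ is generic over $F_k$, and the linear part of this identity is Equation 6. □

### D.3 The three probe types

*Proof of Proposition 2, concluded.* Put $k=2\ell$. In each case we establish $h'_{k_*}(x)=Rh_{k_*}(x)$. After rotating the competitor, repeated use of Lemma 5(b) and (c) supplies the conditions at levels $k_*$ and below.

**Type (N).** The scalar $\langle w,h_k(x)\rangle/\rho(h_k(x))+t-t'$ equals $\langle w',\nu'_k(x)\rangle$, so it is pure over $E_k$. Its first term is nonzero by genericity. The purity rule gives $t=t'$, and hence $\rho(h'_k(x))/\rho(h_k(x))\in E_k$. Lemma 5(a) gives $h'_k(x)=Rh_k(x)$. Genericity then gives $w'=Rw$.

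**Type (A).** The score is a scalar gated sum over $F_{k+1}$ with one unit. It is free, because $\langle w,\nu_k(x)\rangle\notin F_k$ while its other coefficients lie in $F_k$. Lemma 3 gives a permutation $\pi$ of the prefixes such that
$$\langle w',\nu'_k(\pi x)\rangle-\langle w',\nu'_k(\pi y)\rangle=\langle w,\nu_k(x)\rangle-\langle w,\nu_k(y)\rangle\qquad(y\prec x).\tag{9}$$
By linear independence of square roots, some $x'\in\{\pi x,\pi y\}$ satisfies $\rho(h'_k(x'))/\rho(h_k(x))\in E_k$. For any prefix $x'$ with this property, Lemma 5(a), (b) and (c), applied in turn, give $h'_k(x')=Rh_k(x)$ and $x'=x$.

There are at least two choices of $y$, so $\pi x=x$. Comparing the components along $1/\rho(h_k(x))$ in Equation 9 gives $\langle w',R\nu_k(x)\rangle=\langle w,\nu_k(x)\rangle$. Thus $w'=Rw$.

**Type (R).** By nondegeneracy, the score is a free scalar gated sum over $F_k$ with $m$ units. Lemma 3 gives $z'_j=\pm z_j$ after a permutation, so Equation 7 holds. Write $h,\nu,h',\nu'$ for the level-$(k-1)$ states at $x$.

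The purity rule over $E_{k-1}$ gives $b=0$ in Equation 7, and therefore $\rho(h')/\rho(h)\in E_{k-1}$. Since $H\ge2$, Lemma 3 gives $\rho(h')^2=C\rho(h)^2$ with $C\in F_{k-1}^\times$. For $B=I-A^\top A$, it follows that
$$\varepsilon+\langle h,Bh\rangle=\rho(h)^2(1-\|\nu'\|^2)=\varepsilon/C.$$
So $\langle h,Bh\rangle$ is constant as a polynomial in the attention weights.

Let $\xi=h_{k-2}(x)$. Putting all weight on the one-token prefix gives a value in $E_{k-2}$. Putting all weight on $x$ replaces $h$ by $\xi+c+S\xi/\rho(\xi)$. Since $\rho(\xi)\notin E_{k-2}$, the cross term $\langle\xi+c,BS\xi\rangle$ vanishes. Genericity of $\xi$ gives $BS+S^\top B=0$. The linear map $B\mapsto BS+S^\top B$ is invertible over $K$, as the specialization $S=I$ shows. Hence $B=0$.

Thus $R=A$ is orthogonal, $\nu'=R\nu$ and $h'=Rh$. The equations $z'_j=\pm z_j$ give (M1).

In every case $x$ is matched, which is the required contradiction. □

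### D.4 A common rotation

Discard a further null set so that the following conditions hold.

- In each MLP, the $2m$ numbers $\pm b_j$ are distinct and the $u_j$ span $\mathbb R^r$.
- At each odd level $k\ge3$, $S$ is invertible and the $M_a$ are distinct and of rank $d_h$. Each map $y\mapsto M_a\nu_{k-1}(y)$ is injective. In each head, any $d_h+1$ distinct prompts have affinely independent contexts.
- At each level $k\ge2$, any $r$ distinct prompts have linearly independent states, and any $r+1$ have affinely independent means $\bar\nu_k$.

These conditions require finitely many analytic functions to be nonzero. None vanishes identically, by specialization and Lemma 2(ii). Here we use that the family of means is an invertible linear transform of the family $(\nu_k(y))_y$, and that contexts under uniform attention are affine images of means.

*Proof of Theorem 1.* By Proposition 2, all but $n_1$ prompts of $X$ are matched. In (M1), the biases determine the permutation and the signs, and the vectors $u_j$ then determine $R$. So all matched prompts share one $R$. They also share the head permutations, because the $M_a$ are distinct. This proves (ii), (iii), and all of (i) except the claim about $Q_a$ and $g_a$.

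There are more than $rV$ matched prompts, so they have at least $r+1$ distinct parents $x^-$. The means of these parents are affinely independent. Equation 6 therefore gives $Q'_a=Q_a$ and $g'_a=g_a$ in the rotated coordinates. □

## E ADDITIONAL PROOFS

### E.1 The lower bound

*Proof of Proposition 1.* Vary only the vectors $u_j$ in blocks $2,\dots,\ell$, keeping the probe and all other effective parameters fixed. These are $(\ell-1)mr$ coordinates. Near almost every $\theta$, the analytic map from them to the scores has constant rank, smaller than their number. Its level set is therefore infinite.

If Theorem 1(i) holds for a member of this set, then $R$ permutes the unchanged spanning family $(v_j)$ of block 2. This leaves finitely many choices of $R$, and hence finitely many choices of the $u'_j$. □

### E.2 Exact fibres

*Proof of Theorem 2.* (i) Apply Theorem 1 to a member of $\mathfrak F$, and rotate it so that $R=I$. We prove $\nu'_2(y)=\nu_2(y)$ for short $y$ by induction on $|y|$.

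Each one-token extension of $y$ has at least $V^{\kappa-1}>n_1$ continuations of length $T$. By Proposition 2, there are two matched prompts whose longest common prefix is $y$. Fix a head at level 3. By (M4), $M_a\nu'_2(y)$ occurs in the original network's list for both prompts. Injectivity of $M_a\nu_2(\cdot)$ gives $M_a\nu'_2(y)=M_a\nu_2(y')$ for some $y'\preceq y$.

The lists have no repeated entries, and by induction the values for $y'\prec y$ are already taken. Hence $y'=y$. Summing over heads and inverting $S$ gives $\nu'_2(y)=\nu_2(y)$. Since $N$ is injective, $h'_2(y)=h_2(y)$. Theorem 1(i) carries this equality up to level $k_*$.

Conversely, extend any $R\in O(r)$ to $\mathbb R^d$ by fixing $\mathbf 1$. Apply it to the embeddings and to every map and bias that writes to the residual stream. Absorb the LayerNorm gains and biases of the blocks into their reading maps, and compose those maps with $R^{-1}$. With the transported probe, the resulting network belongs to $\mathfrak F$.

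(ii) The description of $R$ follows from (i). For such $R$,
$$\langle f,Rh\rangle=\langle f,\Pi h\rangle+\langle(I-\Pi)f,R(I-\Pi)h\rangle.$$
The allowed maps act transitively on spheres in the orthogonal complement of the calibration span. Cauchy–Schwarz now gives Equation 3. Any $r$ distinct prompts have spanning states by Appendix D.4.

(iii) By (i) and Theorem 1(i), corresponding heads have equal attention weights on short prompts. After rotation, their value and output maps factor the same rank-$d_h$ matrix $M_a$. The two value maps therefore differ by an element of $\mathrm{GL}(d_h)$, and the value biases add a translation. Conversely, every invertible affine map of a context can be compensated in the output weights and bias.

Any $d_h+1$ contexts are affinely independent, so an affine map that fixes them is the identity. If at most $d_h$ are fixed, the context of any further prompt lies outside their affine span. An invertible affine map fixing that span can send it to any other point outside the span. Such points exist on both sides of the probe's decision boundary. □
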